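\documentclass[fleqn,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{{\rm e}}
\newcommand{\dd}{\,{\rm d}}

\newtheorem{theor}{Theorem}[section]
\newtheorem{lem}[theor]{Lemma}
\newtheorem{coro}[theor]{Corollary}
\theoremstyle{remark}
\newtheorem{rmk}[theor]{Remark}
\newtheorem*{conjecture}{Conjecture}

\begin{document}

\title{Second derivatives of solutions to degenerate variational
inequalities with bilateral constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether the viscosity solution of a variational inequality with a
degenerate linear operator and two obstacles has second derivatives. For
data with two bounded continuous derivatives and a large discount factor,
it is a difference of two semiconvex functions if the obstacles are
uniformly separated. If the obstacles touch, it can fail to be twice
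differentiable at every point of a half space, even when they are
$C^{2,\alpha}$ for all $\alpha<1$. When the noise vanishes wherever the
obstacles are close, three bounded continuous derivatives of the obstacles
restore the positive result, and this threshold is sharp. For arbitrary
noise we obtain positive results under further conditions on the
obstacles. In all these positive cases, an additional noise of size
$\gamma$ changes the value of the associated stopping game by
$O(\gamma^2)$ locally in $L^1$.
\end{abstract}

\section{Introduction and preliminaries}

This paper concerns the regularity of the solution of a degenerate
variational inequality with bilateral constraints. This solution is the
value of a zero sum game in which two players may stop a diffusion. For a
non-degenerate diffusion, Bensoussan and Friedman \cite{BF} found the value
in a Sobolev space, so that the inequality holds almost everywhere. For
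$C^2$ data its second derivatives are even bounded, whether or not the
obstacles touch; see Du and Tang \cite{DT} and the references there. Ghosh
and Mallikarjuna Rao \cite{GR} removed the non-degeneracy, still allowing
the obstacles to touch, and characterized the value as the unique bounded
continuous viscosity solution. Huang and Wei \cite{HW} have extended this
characterization to games with both controls and stopping.

We ask whether the second derivatives survive the loss of ellipticity. With
one obstacle they do. For smooth data and a large discount factor the value
is then a supremum of functions with bounded second derivatives, hence
semiconvex and twice differentiable almost everywhere. This argument is due
to Krylov \cite[Ch.~4]{Kr}. With two obstacles the value is a minimax and
can have corners of both signs. We know of no earlier result on its second
derivatives for a general degenerate diffusion. We show that the answer is
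yes for uniformly separated obstacles and no for obstacles that touch. We
also find how much extra smoothness repairs the failure when there is no
noise near the touching points.

Let $C_b^k$ denote the functions whose derivatives of orders $0,\dots,k$
are bounded and continuous. Let $W$ be a finite dimensional Brownian motion
with its augmented filtration, and let $X$ solve
\begin{equation}\label{sde}
{\rm d}X(t)=b(X(t))\dd t+\sigma(X(t))\dd W(t),\qquad X(0)=x\in\R^d.
\end{equation}
Let $r,\psi_1,\psi_2:\R^d\to\R$ and $\lambda>0$. Our standing assumptions
are:

\medskip
\noindent (A1) $b,\sigma\in C_b^2$.

\smallskip
\noindent (A2) $r,\psi_1,\psi_2\in C_b^2$, and $g:=\psi_1-\psi_2\ge0$.
\medskip

\noindent Put $a=\sigma\sigma^*$ and
$L=\frac12{\rm tr}(aD^2)+b\cdot D$. The variational inequality is
\begin{equation}\label{vi}
\max\{\min\{\lambda v-Lv-r;\ v-\psi_2\};\ v-\psi_1\}=0\quad\mbox{in }\R^d.
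\end{equation}
For $0\le t\le\infty$ let
\begin{equation*}
\Psi_i(t)=\int_0^t\e^{-\lambda s}r(X(s))\dd s+\e^{-\lambda t}\psi_i(X(t)),
\qquad i=1,2.
\end{equation*}
Terms with the factor $\e^{-\lambda t}$ are always taken to be zero at
$t=\infty$. Player 1 chooses a stopping time $\theta$ to minimize, and
player 2 a stopping time $\tau$ to maximize,
\begin{equation*}
R(x,\theta,\tau)=E[\Psi_1(\theta)\chi_{\theta<\tau}
+\Psi_2(\tau)\chi_{\tau\le\theta}].
\end{equation*}
We use the following result \cite[Theorem 3.1 and its proof]{GR}; see also
\cite{St,EP}. For bounded Lipschitz data with $\psi_2\le\psi_1$, the game
has a value $v$, which is the unique bounded continuous viscosity solution
of (\ref{vi}). Moreover the first entrance times $\hat\theta$ and
$\hat\tau$ of $X$ into
\begin{equation*}
\Gamma_1=\{v=\psi_1\}\quad\mbox{and}\quad\Gamma_2=\{v=\psi_2\}
\end{equation*}
form a saddle point.

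Each of our positive results assumes one of the following.

\medskip
\noindent (B1) $\inf g>0$.

\smallskip
\noindent (B2) $\psi_1,\psi_2\in C_b^3$, and $\sigma=0$ on $\{g<\delta\}$
for some $\delta>0$.

\smallskip
\noindent (B3) $L\psi_2\in C_b^2$ and $\sqrt g\in C_b^2$.

\smallskip
\noindent (B4) $L\psi_2\in C_b^2$, $g\in C_b^4$, and for some $p>1$,
\begin{equation*}
\sup_{x_0\in\R^d}\int_{B_1(x_0)\cap\{g>0\}}
\left(|D^2g|^2/g\right)^p\dd x<\infty.
\end{equation*}

\noindent Condition (B2) covers all first order problems with ordered
$C_b^3$ obstacles. The other three allow arbitrary noise, and
$L\psi_2\in C_b^2$ holds whenever $\psi_2\in C_b^4$. A function $u$ is
called semiconvex if $u+C|x|^2$ is convex for some $C$.

In \S2 we prove, for large $\lambda$, that $v$ is a difference of two
semiconvex functions under (B1), (B2) or (B3), and that $D^2v$ is a measure
under (B4). In \S3 we construct a game whose value is nowhere twice
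differentiable in a half space. It shows that (B1) cannot be relaxed to
$g\ge0$, and that the smoothness required of $\psi_i$ in (B2) and of
$L\psi_2$ in (B3) is sharp. Section 4 applies the positive results to the
game with a small additional noise. Section 5 describes what remains open.

\section{Second derivatives of viscosity solutions}

We write $v$ as the difference of the values of two switching problems.
Each of these is a supremum, so its second derivatives can be bounded from
below once the switches are counted with suitable weights.

We assume (A1) and (A2) throughout. Fix $x$ and a unit vector $\nu$. A
superscript $h$ indicates the initial point $x+h\nu$. Put
$\xi^h=(X^h-X)/h$ and $\eta^h=(X^h+X^{-h}-2X)/h^2$. By the standard
estimates for (\ref{sde}) \cite[Ch.~2]{Kr}, for every $q\ge2$,
\begin{equation}\label{mom}
E\sup_{t\le T}\left(|\xi^h(t)|^{2q}+|\eta^h(t)|^q\right)\le C_q\e^{C_qT}.
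\end{equation}
As $h\to0$, $\xi^h$ and $\eta^h$ converge in these norms to the solutions
of
\begin{align*}
{\rm d}\xi&=Db\,\xi\dd t+(D\sigma\,\xi)\dd W,&\xi(0)&=\nu,\\
{\rm d}\eta&=(Db\,\eta+D^2b(\xi,\xi))\dd t
+(D\sigma\,\eta+D^2\sigma(\xi,\xi))\dd W,&\eta(0)&=0.
\end{align*}
For $f\in C_b^2$ define
\begin{align*}
[f](t)&=\e^{-\lambda t}\left(D^2f(X(t))\xi(t)\cdot\xi(t)
+Df(X(t))\cdot\eta(t)\right),\\
Z(t)&=\e^{-\lambda t}\left(1+|\xi(t)|^4+|\eta(t)|^2\right)^{1/2}.
\end{align*}
The symmetric second difference quotients of $\e^{-\lambda t}f(X^h(t))$
converge to $[f](t)$ in $L^2(\Omega;C[0,T])$. By It\^o's formula,
${\rm d}Z/Z$ has bounded drift and diffusion coefficients.

Let $m(y)=\exp(-\sqrt{1+|y-x_0|^2})$. Since $|Dm|+|D^2m|\le Cm$, there is
$c_0\geq 0$, independent of $x_0$, such that the formal adjoint of $L$
satisfies
\begin{equation}\label{adj}
L^*m+\tfrac12\gamma^2\Delta m\le c_0m,\qquad0\le\gamma\le1.
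\end{equation}
Using (\ref{mom}), choose $\lambda_0\ge c_0+1$, depending only on the
dimensions and the $C^2$ norms of $b$ and $\sigma$, so that for
$\lambda\ge\lambda_0$,
\begin{equation}\label{decay}
\Big\|\sup_{n\le t\le n+1}Z(t)\Big\|_{L^2}\le C\e^{-n},\qquad n=0,1,\dots,
\end{equation}
and the same holds with $\xi^h,\eta^h$ in place of $\xi,\eta$. We take
$\lambda\ge\lambda_0$ in this section.

Constants $C$ may depend on $\lambda$, on the $C^2$ norms of the data, and
on the bounds in whichever of (B2)--(B4) is assumed. They never depend on
$x$, $x_0$, $\nu$ or $\inf g$. For instance,
\begin{equation}\label{lip}
|v(x+h\nu)-v(x)|\le\sum_{i=1,2}E\sup_t|\Psi_i^h(t)-\Psi_i(t)|\le C|h|.
\end{equation}

Under (B1) the closed sets $\Gamma_1,\Gamma_2$ are disjoint. For
$j\in\{0,1\}$ let $\tau_0=0$ if $j=0$ and $\tau_0=\hat\tau$ if $j=1$. The
\emph{switching times} are
\begin{equation*}
\theta_k=\inf\{t\ge\tau_{k-1}:X(t)\in\Gamma_1\},\quad
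\tau_k=\inf\{t\ge\theta_k:X(t)\in\Gamma_2\},\quad k\ge1.
\end{equation*}
They tend to infinity because $X$ is continuous. Put
\begin{equation*}
Y(t)=\int_0^t\e^{-\lambda s}r(X(s))\dd s+\e^{-\lambda t}v(X(t)).
\end{equation*}
Then $\Psi_2\le Y\le\Psi_1$, and for $k\geq 1$ we have
$Y(\theta_k)=\Psi_1(\theta_k)$ and $Y(\tau_k)=\Psi_2(\tau_k)$. The
decomposition in the first lemma is classical (cf.\ \cite{Bi,CK}). We
include a proof to obtain a bound independent of $\inf g$.

\begin{lem}\label{L1}
Assume {\rm (B1)}. For every stopping time $\rho\le\infty$,
\begin{equation}\label{subsup}
EY(\rho\wedge\hat\theta)\le v(x)\le EY(\rho\wedge\hat\tau).
\end{equation}
Moreover $Y=M+K_1-K_2$, where $M$ is a continuous uniformly integrable
martingale, $K_i$ is continuous and non-decreasing with $K_i(0)=0$, $K_i$
grows only when $X\in\Gamma_i$, and $EK_i(\infty)\le C$.
\end{lem}

\begin{proof}
Let player 1 use, against $\hat\tau$, the first entrance into $\Gamma_1$
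from time $\rho$ on. By the strong Markov property the payoff is
$EY(\rho\wedge\hat\tau)$, and by the saddle point property it is at least
$v(x)$. The other inequality in (\ref{subsup}) is symmetric.

Thus, from any stopping time on, the bounded process $Y$ is a submartingale
until the next visit to $\Gamma_2$ and a supermartingale until the next
visit to $\Gamma_1$. Take $j=0$. The Doob--Meyer decomposition between
successive switching times gives $Y=M+K$, where $K$ is continuous and
locally of finite variation, and $M$ is a uniformly integrable martingale
on each $[0,\tau_n]$. Starting from rational times instead, we see that
${\rm d}K\ge0$ while $X\notin\Gamma_2$ and ${\rm d}K\le0$ while
$X\notin\Gamma_1$. So the Jordan decomposition $K=K_1-K_2$ has the stated
supports. Consequently
\begin{align*}
EK_1(\tau_n)&=E\sum_{k=1}^n(Y(\tau_k)-Y(\theta_k))
\le E\sum_{k=1}^n(\Psi_2(\tau_k)-\Psi_2(\theta_k))\\
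&\le\lambda^{-1}\|r+L\psi_2-\lambda\psi_2\|_\infty,
\end{align*}
by It\^o's formula. As $Y$ is bounded, $EK_2(\infty)\le C$ too, and $M$ is
dominated by an integrable variable.
\end{proof}

\begin{lem}\label{L2}
Assume {\rm (B1)} and let $\delta>0$. Let ${\cal T}_\delta$ be the set of
finite switching times $t$ with $g(X(t))\ge\delta$, and let $N_\delta(T)$
be the number of those in $[0,T]$. Then
\begin{equation*}
\|N_\delta(T)\|_{L^2}\le C_\delta(1+T),\qquad
E\sum_{t\in{\cal T}_\delta}Z(t)\le C_\delta.
\end{equation*}
\end{lem}

\begin{proof}
Between a time in ${\cal T}_\delta$ and the next switching time, one of
$v-\psi_2$ and $\psi_1-v$ drops from at least $\delta$ to zero. By
(\ref{lip}), $X$ must move a distance $\delta/C$. Since $b$ and $\sigma$
are bounded, there is $t_1=t_1(\delta)>0$ such that this takes longer than
$t_1$ with conditional probability at least $1/2$. At most $1+T/t_1$ such
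slow passages begin in $[0,T]$. Hence $N_\delta(T)$ is stochastically
dominated by the number of tosses of a fair coin needed for
$\lfloor T/t_1\rfloor+2$ heads. This gives the first bound. The second
follows from it, (\ref{decay}) and the Cauchy--Schwarz inequality on each
interval $[n,n+1]$.
\end{proof}

Under (B1) define
\begin{equation*}
u_j(x)=jv(x)+EK_1(\infty),\qquad j=0,1.
\end{equation*}
Then $v=u_1-u_0$ and $|u_j|\le C$. Write
\begin{equation*}
\underline D^2_\nu u(x)=\liminf_{h\to0}
h^{-2}\left(u(x+h\nu)+u(x-h\nu)-2u(x)\right).
\end{equation*}
We shall use Schwarz's criterion \cite[Ch.~I, \S10]{Zy}: a continuous
function $u$ on an open convex set is convex if
$\underline D^2_\nu u(x)\ge0$ for all $x$ and $\nu$.

\begin{lem}\label{L3}
Assume {\rm (B1)}. Then $u_j$ is continuous and
\begin{equation}\label{key}
\underline D^2_\nu u_j(x)\ge-C+E\sum_{k\ge1}
\left([\psi_2](\tau_k)-[\psi_1](\theta_k)\right).
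\end{equation}
\end{lem}

\begin{proof}
Keep the stopping times that belong to the initial point $x$, and set
\begin{equation*}
J(h)=jE\Psi_2^h(\tau_0)+\sum_{k\ge1}E\left(\Psi_2^h(\tau_k)
-\Psi_1^h(\theta_k)\right).
\end{equation*}
The series converges absolutely by Lemma \ref{L2} with $\delta=\inf g$.
Since $\Psi_2^h\le Y^h\le\Psi_1^h$, Lemma \ref{L1} at the point $x+h\nu$
gives
\begin{align*}
J(h)&\le jEY^h(\tau_0)+\sum_{k\ge1}E\left(Y^h(\tau_k)-Y^h(\theta_k)\right)\\
&\le jv(x+h\nu)+EK_1^h(\infty)=u_j(x+h\nu).
\end{align*}
For $h=0$ there is equality, because $K_2$ is constant on $[0,\tau_0]$ and
on each $[\theta_k,\tau_k]$, while $K_1$ is constant on each
$[\tau_{k-1},\theta_k]$.

In the first and second difference quotients of $J$, the obstacle terms
with switching times in $[n,n+1)$ contribute at most
$C_\delta(n+2)\e^{-n}$, uniformly in $h$, by Lemma \ref{L2} and
(\ref{decay}). The first quotients give
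$u_j(x+h\nu)\ge u_j(x)-C_\delta|h|$ for all $x,\nu,h$, so $u_j$ is
continuous. In the second quotients we may pass to the limit by dominated
convergence. The terms containing $r$ are integrals over disjoint intervals
and contribute at most $CE\int_0^\infty Z\dd t\le C$ in absolute value. The
obstacle term at $\tau_0$ contributes at most $CE\sup Z\le C$. The
remaining terms give the sum in (\ref{key}).
\end{proof}

To treat obstacles that touch we make two reductions. First, if
$\phi\in C_b^2$, then by It\^o's formula $v-\phi$ is the value for the data
$r+L\phi-\lambda\phi$, $\psi_1-\phi$, $\psi_2-\phi$. These satisfy (A2) if
$L\phi\in C_b^2$. Under (B3) or (B4) we take $\phi=\psi_2$, and so may
assume
\begin{equation}\label{n1}
\psi_2\equiv0.
\end{equation}
Under (B2) we take $\phi=\varphi(g)\psi_2$, where $\varphi$ is smooth,
equals $1$ on $[0,\delta/3]$ and vanishes on $[2\delta/3,\infty)$. Then
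$\phi\in C_b^3$ and $L\phi=b\cdot D\phi\in C_b^2$. Replacing $\delta$ by
$\delta/6$, we may assume
\begin{equation}\label{n2}
\sigma=0\quad\mbox{and}\quad\psi_2=0\quad\mbox{on }\{g<2\delta\}.
\end{equation}
Secondly, we replace $\psi_1$ by $\psi_1+\epsilon$, where
$0<\epsilon\le1$. This changes $v$ by at most $\epsilon$, preserves
(\ref{n1}) and (\ref{n2}), and makes (B1) true. The next two lemmas
estimate the right side of (\ref{key}) independently of $\epsilon$.

\begin{lem}\label{L4}
Assume {\rm (B1)}, {\rm (\ref{n2})} and $\psi_1,\psi_2\in C_b^3$. There are
constants $C,C_1>0$, independent of $\inf g$, such that
\begin{equation*}
\underline D^2_\nu u_j(x)\ge-C-C_1E\int_0^\infty[g^{2/3}](t)\dd t.
\end{equation*}
\end{lem}

\begin{proof}
By (\ref{key}), (\ref{n2}) and Lemma \ref{L2}, it suffices to bound from
above the expected sum of $[g](\theta_k)$ over those $k$ with
$\theta_k<\infty$ and $g(X(\theta_k))<\delta$. Only these $k$ are
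considered below.

While $X$ is in the open set $\{g<2\delta\}$, the stochastic integrals in
the equations for $X,\xi,\eta$ are constant. Let
$t_0=\min\{1,\delta/(1+\|b\cdot Dg\|_\infty)\}$. On
$[\theta_k,\theta_k+t_0]$ the path therefore stays in this set and solves
$\dot X=b(X)$. The intervals $I_k=[\theta_k,\tau_{k+1}]$ cover each finite
time at most twice. So a unit time interval contains at most $C$ times
$\theta_k$ with $|I_k|>t_0$, and by (\ref{decay}) all such $k$ together
contribute at most $C$.

Suppose $|I_k|\le t_0$. Started from any of the points $X(\theta_k)$,
$X(\tau_k)$, $X(\theta_{k+1})$, the motion is deterministic up to the next
switch. Thus (\ref{subsup}) with $\rho=\infty$ gives, path by path,
\begin{equation*}
\Psi_1(\theta_k)\le\Psi_2(\tau_k),\qquad
\Psi_2(\tau_k)\ge\Psi_1(\theta_{k+1}),\qquad
\Psi_1(\theta_{k+1})\le\Psi_2(\tau_{k+1}).
\end{equation*}
Since $\Psi_2<\Psi_1$, the increments of each $\Psi_i$ between these four
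times are positive, negative and positive. Hence $\Psi_i'$ has two distinct
zeros in $I_k$. Now $\Psi_i'(t)=\e^{-\lambda t}r_i(X(t))$, where
$r_i=r+b\cdot D\psi_i-\lambda\psi_i\in C_b^2$. It follows that
$|r_i(X(t))|\le C|I_k|^2$ on $I_k$, so the oscillation of $\Psi_i$ there is
at most $C\e^{-\lambda\theta_k}|I_k|^3$. Together with
$\Psi_1(\theta_k)\le\Psi_2(\tau_k)$ this yields
\begin{equation*}
g(X(t))\le C|I_k|^3,\qquad t\in I_k.
\end{equation*}
Since $g\in C_b^3$, the time derivative of $[g]$ is bounded by $CZ$ on
$I_k$. Therefore
\begin{equation}\label{avg}
[g](\theta_k)\le\frac1{|I_k|}\int_{I_k}[g]^+\dd t+C\int_{I_k}Z\dd t
\le C\int_{I_k}\left(g(X)^{-1/3}[g]^++Z\right)\dd t.
\end{equation}

It remains to compare the integrand with $[g^{2/3}]$. A positive $C^3$
function $f$ on $\R$ with bounded third derivative satisfies
\begin{equation}\label{gl}
f''\ge\frac{f'^2}{2f}-Cf^{1/3}.
\end{equation}
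Indeed, at each point, $0\le f+f's+\frac12f''s^2+C|s|^3$ for all $s$. Take
$s=-2f/f'$ if $|f'|\ge f^{2/3}$, and $s=f^{1/3}$ otherwise. From
(\ref{gl}) we get
\begin{equation*}
(f^{2/3})''=\tfrac23f^{-1/3}\Big(f''-\frac{f'^2}{3f}\Big)
\ge\tfrac29f^{-1/3}(f'')^+-C.
\end{equation*}
Apply this to $g$ on the line through $X(t)$ in the direction of $\xi(t)$.
For the terms with $\eta$ use Glaeser's inequality $|Dg|^2\le Cg$, which
holds for all non-negative functions in $C_b^2$. We obtain
\begin{equation*}
g(X)^{-1/3}[g]^+\le\tfrac92[g^{2/3}]+CZ\qquad\mbox{for all }t\ge0.
\end{equation*}
Now sum (\ref{avg}) over $k$, extend the integral of the non-negative
integrand to $[0,\infty)$, and use the last inequality.
\end{proof}

When noise is present there are no pathwise inequalities between
successive switches. We use a crossing estimate instead.

\begin{lem}\label{L5}
Assume {\rm (B1)} and {\rm (\ref{n1})}. Let $w$ be a positive $C^2$
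function such that
\begin{equation}\label{w}
\begin{array}{lll}
g\le w^2,&|Dg|^2\le Cgw,&|D^2g|\le Cw,\\[.2pc]
w\le C,&|Dw|^2\le Cw,&|D^2w|\le C.
\end{array}
\end{equation}
Put $\kappa=w^2/g\ge1$. Then
\begin{equation*}
\underline D^2_\nu u_j(x)\ge-CE\int_0^\infty Z(t)\kappa(X(t))\dd t.
\end{equation*}
\end{lem}

\begin{proof}
Functions of the state are evaluated at $X(t)$. Since $|[g]|\le CZw$, it
suffices by (\ref{key}) to prove
\begin{equation}\label{count}
E\sum_k(Zw)(\theta_k)\le CE\int_0^\infty Z\kappa\dd t.
\end{equation}
Using the obstacles as test functions in (\ref{vi}), we find
\begin{equation}\label{signs}
r\le0\ \mbox{ on }\Gamma_2,\qquad
r\ge\lambda g-Lg\ge-C_0w\ \mbox{ on }\Gamma_1.
\end{equation}
By Lemma \ref{L1} and martingale representation, $V=v(X)\in[0,g]$ satisfies
\begin{equation*}
{\rm d}V=(\lambda V-r)\dd t+\zeta\cdot{\rm d}W
+\e^{\lambda t}({\rm d}K_1-{\rm d}K_2)
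\end{equation*}
for some process $\zeta$. Define
\begin{equation*}
\Lambda=(C_0+1)Zw/g^2,\qquad Q=\Lambda V^2,\qquad\Pi=Zr,\qquad
F=\Pi+\max\{Q,|\Pi|\}.
\end{equation*}
By (\ref{signs}),
\begin{equation}\label{ends}
F(\tau_k)=0,\qquad F(\theta_k)\ge(Zw)(\theta_k),\qquad k\ge1.
\end{equation}

By (\ref{w}) and $1\le C/w\le Cw/g$, we have
${\rm d}\Lambda=\Lambda(\alpha\dd t+\beta\cdot{\rm d}W)$ with
$|\alpha|+|\beta|^2\le Cw/g$. In ${\rm d}Q$ the term with ${\rm d}K_2$
vanishes, since $V=0$ on $\Gamma_2$, and the term with ${\rm d}K_1$ is
non-negative. The coefficient of ${\rm d}t$ is
\begin{equation*}
\Lambda\left(2V(\lambda V-r)+|\zeta+V\beta|^2
+V^2(\alpha-|\beta|^2)\right)\ge-CZ\,\frac{w|r|+w^2}{g}.
\end{equation*}
On $\{Q>|\Pi|\}$ we have $|r|\le(C_0+1)w$, so this is at least
$-CZ\kappa$ there. The drift of $\Pi$ is bounded by $CZ$. The local time
terms in Tanaka's formula for $|\Pi|$ and for the maximum are
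non-decreasing. Hence
\begin{equation*}
F(t)+C\int_0^tZ\kappa\dd s
\end{equation*}
is a local submartingale. It is dominated by an integrable variable,
because $|F|\le CZ$ and $\kappa$ is bounded under (B1). Also $F(t)\to0$ as
$t\to\infty$. Optional sampling and (\ref{ends}) give
$E(Zw)(\theta_k)\le CE\int_{\theta_k}^{\tau_k}Z\kappa\dd t$. Summing over
$k$ proves (\ref{count}).
\end{proof}

We can now prove the main positive result.

\begin{theor}\label{T1}
Assume {\rm (A1)}, {\rm (A2)} and $\lambda\ge\lambda_0$. If {\rm (B1)},
{\rm (B2)} or {\rm (B3)} holds, then $v$ is the difference of two bounded
semiconvex functions on $\R^d$.
\end{theor}

\begin{proof}
Under (B1), Lemmas \ref{L2} and \ref{L3} give
$\underline D_\nu^2u_j\ge-C_\delta$ with $\delta=\inf g$. So $u_0$ and
$u_1$ are semiconvex.

In the other two cases we make the reductions described above. Under (B2)
put
\begin{equation*}
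G(x)=C_1E\int_0^\infty\e^{-\lambda t}g(X(t))^{2/3}\dd t.
\end{equation*}
This function is continuous, $|G|\le C$, and its second difference
quotients tend to $C_1E\int_0^\infty[g^{2/3}]\dd t$. By Lemma \ref{L4},
$\underline D_\nu^2(u_j+G)\ge-C$, and $v=(u_1+G)-(u_0+G)$.

Under (B3) the gap after the reductions is $g=q^2+\epsilon$, where
$0\le q\in C_b^2$. Glaeser's inequality for $q$ gives $|D^2g|\le Cq$ and
$|Dg|^2\le Cq^3$. Hence $w=\sqrt g$ satisfies (\ref{w}) uniformly in
$\epsilon$. Here $\kappa=1$, and Lemma \ref{L5} gives
$\underline D_\nu^2u_j\ge-C$.

In both cases the value for the obstacle $\psi_1+\epsilon$ is a difference
of two functions that are bounded and semiconvex uniformly in $\epsilon$.
Such functions are uniformly Lipschitz. The Arzel\`a--Ascoli theorem allows
us to let $\epsilon\to0$ along a subsequence.
\end{proof}

\begin{coro}
Under the assumptions of Theorem {\rm \ref{T1}}, $v$ has a second order
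Taylor expansion at almost every point, and {\rm (\ref{vi})} holds at each
such point. Moreover $D^2v$ is a measure, and
\begin{equation}\label{bv}
\sup_{x_0}|D^2v|(B_1(x_0))<\infty.
\end{equation}
\end{coro}

\begin{proof}
The expansion exists by Alexandrov's theorem \cite[Theorem A.2]{CIL}. It
belongs to both semijets of $v$, which gives (\ref{vi}). Finally, let $u$
be bounded and let $\mu=D^2u+fI$ be non-negative definite in the sense of
distributions, where $f\ge0$ is a bounded function. Then $\mu$ is a measure
dominated by its trace, so
\begin{equation}\label{trace}
\int m\dd|D^2u|\le C\int m\,{\rm d}({\rm tr}\,\mu)+C\int mf\dd x
\le C\|u\|_\infty+C\int mf\dd x.
\end{equation}
Taking $f$ constant gives (\ref{bv}).
\end{proof}

\begin{theor}\label{T2}
Assume {\rm (A1)}, {\rm (A2)} and {\rm (B4)}. There is
$\lambda_1\ge\lambda_0$, depending only on $p$, the dimensions and the
$C^2$ norms of $b$ and $\sigma$, such that for $\lambda\ge\lambda_1$,
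$D^2v$ is a measure and {\rm (\ref{bv})} holds.
\end{theor}

\begin{proof}
After the reductions put $w=(g+|D^2g|^2)^{1/2}$, with the Euclidean norm on
matrices. Let $f$ be the restriction of $g$ to a line. Positivity of $f$
and Taylor's formula with increments $\pm s$ give, at each point,
\begin{equation*}
|f's+\tfrac16f'''s^3|\le g+\tfrac12ws^2+Cs^4.
\end{equation*}
The choices $s=\sqrt w$ and $s=2\sqrt w$ show that $|D^3g|\le C\sqrt w$.
The choice $s=\sqrt{g/w}\le\sqrt w$ then shows that $|Dg|^2\le Cgw$.
(Estimates of this kind go back to Fefferman and Phong \cite{FP}.) Thus
$|D(w^2)|\le Cw^{3/2}$ and $|D^2(w^2)|\le Cw$, and (\ref{w}) follows.

Now $\kappa=1+|D^2g|^2/g$. Since $D^2g=0$ almost everywhere on the zero set
of the original gap, (B4) gives $\int m\kappa^p\dd x\le C$ uniformly in
$\epsilon$. By (\ref{mom}) we can choose $\lambda_1$ so that
$\|Z(t)\|_{L^{p/(p-1)}}\le C\e^{-(c_0+1)t}$. Lemma \ref{L5}, H\"older's
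inequality and $\kappa\ge1$ give
\begin{equation*}
\underline D^2_\nu u_j(x)\ge-\ell(x),\qquad
\ell(x)=C\int_0^\infty\e^{-(c_0+1)t}E\kappa^p(X(t))\dd t.
\end{equation*}
For fixed $\epsilon$ the function $\ell$ is bounded and continuous.
Schwarz's criterion on small balls therefore shows that
$D^2u_j+\ell I\ge0$ in the sense of distributions. Kolmogorov's backward
equation and (\ref{adj}) give
\begin{equation*}
\int m(x)E\kappa^p(X(t))\dd x\le\e^{c_0t}\int m\kappa^p\dd x.
\end{equation*}
Hence $\int m\ell\dd x\le C$. By (\ref{trace}), the bound (\ref{bv}) holds
uniformly in $\epsilon$, and it persists as $\epsilon\to0$.
\end{proof}

\begin{rmk}
Writing the value of a stopping game as a difference of two potentials is
due to Bismut \cite{Bi}. For the link with switching between two modes see
Hamad\`ene and Jeanblanc \cite{HJ}. Varying the initial point with the
strategy fixed is Krylov's method \cite{Kr}, and the case (B1) combines
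these ideas. When the obstacles touch, the switching problem has loops of
zero cost and the count in Lemma \ref{L2} is lost. Lemmas \ref{L4} and
\ref{L5} replace it. For the Laplacian, Aleksanyan \cite{Al} has studied
such loops and shown that they can destroy the $C^{1,1}$ regularity of the
two switching values. In that setting the difference $v$ remains regular.
The next section shows that for a degenerate operator $v$ itself can lose
its second derivatives.
\end{rmk}

\section{A counterexample}

A function $f$ on $\R$ has an \emph{approximate second order expansion} at
$y_0$ if there is a polynomial $P$ of degree at most two such that, for
each $\epsilon>0$, the set $\{y:|f(y)-P(y)|>\epsilon|y-y_0|^2\}$ has
density zero at $y_0$.

We take $d=3$, with coordinates $(s,y,z)$, and
\begin{equation}\label{op}
L=\partial_s+\tfrac12\varsigma(s)^2\partial_z^2,\qquad r=0.
\end{equation}
Here $\varsigma\in C_b^\infty$ is positive for $s<-1$ and zero for
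$s\ge-1$.

\begin{theor}\label{T3}
Let $\lambda>0$, and let $\omega$ be a concave modulus of continuity with
$\omega(t)/t\to\infty$ as $t\downarrow0$. For the data {\rm (\ref{op})}
there are obstacles satisfying {\rm (A2)} such that:
\begin{enumerate}
\item[{\rm (i)}] $D^2\psi_i$ and $D(L\psi_i)$ are bounded and have modulus
of continuity $C\omega$;
\item[{\rm (ii)}] $\sqrt g\in C_b^\infty$, and $\sigma=0$ on $\{g<2\}$;
\item[{\rm (iii)}] for all $s<-1$ and $z\in\R$, the function
$y\mapsto v(s,y,z)$ has an approximate second order expansion at no point.
\end{enumerate}
\end{theor}

\begin{proof}
We first construct a deterministic game whose data vary on the scale $1/N$
but whose value oscillates on the scale $1/N^2$. The noise will then add up
a sequence of such games.

Let $S(p)={\rm dist}(p,2\mathbb Z)$ and let $N$ be an even integer. For
$0\le j<N$ put $c_{2j}(p)=p-2j$ and $c_{2j+1}(p)=2j+2-p$. On $[0,2N]$
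define
\begin{equation}\label{rec}
S_N=0,\qquad S_j=\min\{c_{2j},\max\{c_{2j+1},S_{j+1}\}\}.
\end{equation}
Then $S_j\le0$ on $[0,2j]$ and $S_j=S$ on $[2j,2N]$, by backward induction.
Indeed, $S_j\le c_{2j}\le0$ for $p\le2j$. On $[2j,2j+2]$ we have
$S_{j+1}\le0\le c_{2j+1}$, so $S_j=\min\{c_{2j},c_{2j+1}\}=S$. For
$p\ge2j+2$ we have $c_{2j+1}\le S\le c_{2j}$, so $S_j=S_{j+1}=S$. In
particular $S_0=S$.

Let $\varphi:\R\to[0,1]$ be smooth and $2$-periodic, equal to $1$ on
$[1/4,7/4]$ and zero near $0$. Note that $\varphi(t)+\varphi(t+1)\ge1$. Let
$\beta\in C_c^\infty(0,1)$ be non-negative with maximum $1$. Define
\begin{equation*}
\alpha_l(y)=\frac{\varphi(Ny)}{2N}\,c_l(N^2y),\qquad 0\le y\le2/N,
\end{equation*}
extend $\alpha_l$ with period $2/N$, and put
\begin{equation*}
\Phi_N(s,y)=\sum_{l=0}^{2N-1}\beta(2Ns-l)\left(\alpha_l(y)-(-1)^l\right).
\end{equation*}
Then $|\alpha_l|\le1$, and $\Phi_N$ is smooth, vanishes unless $0<s<1$, and
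satisfies $|D^k\Phi_N|\le C_kN^k$.

Fix $y$. Consider the undiscounted game on $0\le s\le1$ that pays
$\Phi_N+1$ if player 1 stops, $\Phi_N-1$ if player 2 stops, and $0$ if
neither does. Let $V_l$ be its value from time $l/(2N)$, so $V_{2N}=0$.
Suppose $|V_{l+1}|\le1$. If $l$ is even, then during the $l$th time
interval player 2 gets at most $-1$ by stopping, while the least that
player 1 can pay by stopping is $\alpha_l$. Hence
$V_l=\min\{\alpha_l,V_{l+1}\}$. Symmetrically,
$V_l=\max\{\alpha_l,V_{l+1}\}$ if $l$ is odd. In both cases $|V_l|\le1$.
By (\ref{rec}) and periodicity,
\begin{equation}\label{saw}
V_0=\frac{\varphi(Ny)}{2N}\,S(N^2y).
\end{equation}

We now define the obstacles. Choose powers of two $N_1,N_2,\dots$ with
\begin{equation*}
N_n\ge2^{n^2},\qquad N_{n+1}\ge N_n^2,\qquad N_n\,\omega(1/N_n)\ge8^n.
\end{equation*}
Put $\mu_n=4^nN_n^{-3}\le1$ and $\rho_n(z)=\rho(2^n|z|)$, where
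$\rho\in C_c^\infty(1,2)$, $0\le\rho\le1$ and $\rho\not\equiv0$. The
$\rho_n$ have disjoint supports, so $q_0=\sum_n\sqrt{\mu_n}\,\rho_n$ takes
values in $[0,1]$. It belongs to $C_b^\infty$ by the growth of $N_n$.
Choose non-negative $k_0,k_1\in C_b^\infty(\R)$ with
$k_0(s)=\e^{\lambda s/2}$ for $s\le1$, $k_1(s)=1$ for $s\le-1$, and
$k_1(s)=0$ for $s\ge0$. Set
\begin{align*}
&q(s,z)=k_0(s)q_0(z)+k_1(s),\\
&\phi(s,y,z)=\e^{\lambda s}\sum_n\mu_n\rho_n(z)^2\,
\Phi_{N_n}\!\left(s,\ y+N_n^{-1}\chi_{z<0}\right),\\
&\psi_1=\phi+q^2,\qquad\psi_2=\phi-q^2.
\end{align*}
Then $g=2q^2$, and (ii) holds. The $n$th term of $\phi$ is smooth, and its
derivatives of order $k\le3$ are bounded by $C4^nN_n^{k-3}$. So the series
converges in $C_b^2$. Over a distance $t$ the second derivatives of that
term vary by at most
\begin{equation*}
C4^n\min\{t,1/N_n\}\le C2^{-n}\omega(t),
\end{equation*}
by the concavity of $\omega$. Since $L\phi=\partial_s\phi$, this proves
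(i).

Next we compute the value. For $s\ge1$ we have $\psi_2\le0\le\psi_1$, so
$v=0$ there. For $0\le s\le1$ there is no noise, and the factor
$\e^{\lambda s}$ cancels the discount. By (\ref{saw}), and since $N_n$ is
even,
\begin{equation*}
v(0,y,z)=\sum_n\frac{\mu_n\rho_n(z)^2}{2N_n}\,
\varphi(N_ny+\chi_{z<0})\,S(N_n^2y).
\end{equation*}
In particular $0\le v(0,y,z)\le q_0(z)^2$. For $s\le0$ let
$\tilde v(s,y,z)=\e^{\lambda s}Ev(0,y,\zeta)$, where $\zeta$ is normal with
mean $z$ and variance $\int_s^0\varsigma^2$. For $-1\le s\le0$ we have
$0\le\tilde v\le\e^{\lambda s}q_0^2\le q^2$, and for $s\le-1$ we have
$0\le\tilde v\le1\le q^2$. Thus $\psi_2\le\tilde v\le\psi_1$. Moreover
$\e^{-\lambda t}\tilde v(X(t))$ is a martingale until $X$ reaches
$\{s=0\}$. Either player therefore secures $\tilde v$ by waiting until that
time and playing optimally afterwards. Hence $v=\tilde v$ for $s\le0$.

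Fix $s<-1$ and $z$, and let
$p_n^\pm=E[\rho_n(\zeta)^2\chi_{\pm\zeta>0}]$. Since $\zeta$ has a positive
continuous density, $p_n^\pm\ge c2^{-n}$, where $c>0$ denotes constants
depending on $s$ and $z$. We have shown that
\begin{align*}
&f(y):=\e^{-\lambda s}v(s,y,z)=\sum_nA_n(y)S(N_n^2y),\\
&A_n(y)=\frac{\mu_n}{2N_n}\left(p_n^+\varphi(N_ny)
+p_n^-\varphi(N_ny+1)\right).
\end{align*}
Here $A_n\ge c2^nN_n^{-4}$ and $|A_n^{(k)}|\le C4^nN_n^{k-4}$ for $k\le2$.

We finish with the usual argument for series of Takagi type. Fix $y_0$,
take $n$ large, and put $h=N_n^{-2}$. The terms of $f$ with index greater
than $n$ add up to at most
$CN_{n+1}^{-2}\sum_l4^lN_l^{-2}\le Ch^2$. The sum of the terms with index
less than $n$ is smooth off the lattice $N_{n-1}^{-2}\mathbb Z$, with
second derivative bounded by $C\sum_l4^l/N_l\le C$. One of the intervals
$(y_0-4h,y_0)$ and $(y_0,y_0+4h)$ misses this lattice. Let $I$ be its
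middle half. Since $S(p\pm1)=1-S(p)$, for $y\in I$ we get
\begin{equation}\label{diff}
f(y+h)+f(y-h)-2f(y)=A_n(y)\left(2-4S(y/h)\right)+O(h^2).
\end{equation}
The interval $I$ is a full period of $S(y/h)$, so $|2-4S(y/h)|\ge1$ on a
subset of measure $h$. On that subset (\ref{diff}) is at least
$(c2^n-C)h^2$ in absolute value. If $f$ had an approximate second order
expansion at $y_0$, the left side of (\ref{diff}) would be $O(h^2)$ outside
a subset of $I$ of measure $o(h)$. For large $n$ this is a contradiction,
which proves (iii).
\end{proof}

\begin{rmk}
By (iii), $v$ is twice differentiable at no point of the half space
$\{s<-1\}$. By Fubini's theorem it agrees with no $C^2$ function on a
subset of positive measure of this half space, and $D^2v$ is not a measure
on any open part of it. Yet in this half space all the data are $C^\infty$
and the obstacles are at least $2$ apart.

If $\omega(t)=t\log(\e/t)$ for small $t$, then $\psi_i\in C^{2,\alpha}$ and
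$L\psi_i\in C^{1,\alpha}$ for every $\alpha<1$, and all the other
requirements of (B2) and (B3) hold. So $C_b^3$ in (B2) cannot be replaced
by $C^{2,\alpha}$, and $L\psi_2\in C_b^2$ in (B3) cannot be replaced by
$L\psi_2\in C^{1,\alpha}$, however large $\lambda$ is.
\end{rmk}

\section{Application to stochastic games}

In \cite[\S3]{GR} the degenerate diffusion is approximated by adding
$\gamma\dd\tilde W$ to (\ref{sde}), where $\tilde W$ is an independent
$d$-dimensional Brownian motion. Let $v^\gamma$ be the value of the
resulting game. It is the viscosity solution of (\ref{vi}) with
$L^\gamma=L+\frac12\gamma^2\Delta$ in place of $L$, and it is Lipschitz as
in (\ref{lip}). Comparing trajectories gives $|v^\gamma-v|\le C\gamma$ for
large $\lambda$. The results of \S2 double this order in the mean.

\begin{theor}
Under the assumptions of Theorem {\rm \ref{T1}} or of Theorem
{\rm \ref{T2}}, including the respective lower bound on $\lambda$,
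\begin{equation*}
\sup_{x_0}\int_{B_1(x_0)}|v^\gamma-v|\dd x\le C\gamma^2,\qquad0<\gamma\le1.
\end{equation*}
Here $C$ is independent of $\gamma$; in the case {\rm (B1)} it may depend
on $\inf g$.
\end{theor}

\begin{proof}
Let $u=v^\gamma-v$. On the open set $\{u>0\}$ we have $v^\gamma>\psi_2$ and
$v<\psi_1$. Hence $\lambda v^\gamma-L^\gamma v^\gamma\le r$ and
$\lambda v-Lv\ge r$ there, in the viscosity sense. For linear operators
with $a\in C^{1,1}$ and Lipschitz $b$, continuous viscosity sub- and
supersolutions are sub- and supersolutions in the sense of distributions
\cite{Is}. Thus
\begin{equation*}
\lambda u-L^\gamma u\le\tfrac12\gamma^2\Delta v\quad\mbox{in }\{u>0\}.
\end{equation*}
Let $\Theta$ be smooth and convex, with $0\le\Theta'\le1$ and $\Theta=0$ on
a neighbourhood of $(-\infty,0]$. Write $L^\gamma$ in divergence form.
Since $u$ is Lipschitz and $\Delta v$ is a measure satisfying (\ref{bv}),
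cutting off and mollifying shows that $m\Theta'(u)$ is an admissible test
function. We discard the non-negative term
$\frac12m\Theta''(u)(a+\gamma^2I)Du\cdot Du$, use
$\Theta(u)\le u\Theta'(u)$, and integrate by parts. This gives
\begin{equation*}
\int\Theta(u)\left(\lambda m-(L^\gamma)^*m\right)\dd x
\le\tfrac12\gamma^2\int m\dd|\Delta v|\le C\gamma^2.
\end{equation*}
Let $\Theta(u)$ increase to $u^+$. By (\ref{adj}) and $\lambda\ge c_0+1$ we
get $\int mu^+\dd x\le C\gamma^2$. The same argument applies to $-u$.
\end{proof}

\begin{rmk}
For first order equations with a convex Hamiltonian, Lin and Tadmor
\cite{LT} derived an $L^1$ error of the order of the viscosity from
semiconcavity. The proof above follows that idea. Equation (\ref{vi}) is
neither convex nor concave, and (\ref{bv}) takes the place of
semiconcavity. For uniform rates for non-convex second order equations see
Cecchin and Goffi \cite{CG}.
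\end{rmk}

\section{Conclusions}

For a degenerate diffusion, the existence of second derivatives of the
value depends on whether the obstacles touch. For $C_b^2$ data and a large
discount factor, uniform separation makes the value a difference of
semiconvex functions, and the variational inequality then holds almost
everywhere. The order $\psi_2\le\psi_1$ alone gives no second derivatives,
although it does in the non-degenerate theory. When the noise vanishes
wherever the obstacles are close, three derivatives of the obstacles are
the sharp threshold.

We have treated games with stopping only, because nothing similar can hold
for the general Isaacs operators of \cite{GR}. On a closed ball $B$, every
function $f$ with Lipschitz constant $1$ equals
$\min_{y\in B}\max_{|p|\le1}(f(y)+p\cdot(x-y))$. So $f/\lambda$ is, on $B$,
the solution for $b=\sigma=0$, a running payoff that is smooth in $x$, and
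two distant constant obstacles.

Our results do not cover all smooth obstacles when there is noise at the
touching points. Condition (B3) requires contact of at least fourth order.
Condition (B4) allows non-degenerate quadratic contact along a compact
submanifold of codimension three or more, but not along one of codimension
one or two. We have not been able to prove the following.

\begin{conjecture}
If $b,\sigma,r,\psi_1,\psi_2\in C_b^\infty$, $\psi_2\le\psi_1$ and
$\lambda$ is large enough, then $D^2v$ is a locally finite measure.
\end{conjecture}

By Theorem \ref{T1} this is true when $\sigma\equiv0$, and for every
$\sigma$ when the obstacles are uniformly separated.

\begin{thebibliography}{99}

\bibitem{Al} Aleksanyan G, Optimal regularity in the optimal switching
problem, {\it Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} {\bf 33}
(2016) 1455--1471

\bibitem{BF} Bensoussan A and Friedman A, Nonlinear variational
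inequalities and differential games with stopping times, {\it J. Funct.
Anal.} {\bf 16} (1974) 305--352

\bibitem{Bi} Bismut J-M, Sur un probl\`eme de Dynkin, {\it Z. Wahrsch.
Verw. Gebiete} {\bf 39} (1977) 31--53

\bibitem{CG} Cecchin A and Goffi A, Convergence rates for the vanishing
viscosity approximation of fully nonlinear, non-convex, second-order
Hamilton--Jacobi equations, arXiv:2509.12144

\bibitem{CIL} Crandall M G, Ishii H and Lions P-L, User's guide to
viscosity solutions of second order partial differential equations,
{\it Bull. Amer. Math. Soc.} {\bf 27} (1992) 1--67

\bibitem{CK} Cvitani\'c J and Karatzas I, Backward stochastic differential
equations with reflection and Dynkin games, {\it Ann. Probab.} {\bf 24}
(1996) 2024--2056

\bibitem{DT} Du L and Tang X, Global $W^{2,\infty}$ estimates for the
penalized bilateral obstacle problem, arXiv:2612.33826

\bibitem{EP} Ekstr\"om E and Peskir G, Optimal stopping games for Markov
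processes, {\it SIAM J. Control Optim.} {\bf 47} (2008) 684--702

\bibitem{FP} Fefferman C and Phong D H, On positivity of
pseudo-differential operators, {\it Proc. Nat. Acad. Sci. USA} {\bf 75}
(1978) 4673--4674

\bibitem{GR} Ghosh M K and Mallikarjuna Rao K S, A probabilistic approach
to second order variational inequalities with bilateral constraints,
{\it Proc. Indian Acad. Sci. (Math. Sci.)} {\bf 113} (2003) 431--442;
arXiv:math/0406076

\bibitem{HJ} Hamad\`ene S and Jeanblanc M, On the starting and stopping
problem: application in reversible investments, {\it Math. Oper. Res.}
{\bf 32} (2007) 182--192

\bibitem{HW} Huang S and Wei Q, Stochastic representations of stationary
HJBI-type variational inequalities with bilateral constraints,
arXiv:2606.19705

\bibitem{Is} Ishii H, On the equivalence of two notions of weak solutions,
viscosity solutions and distribution solutions, {\it Funkcial. Ekvac.}
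{\bf 38} (1995) 101--120

\bibitem{Kr} Krylov N V, {\it Controlled diffusion processes} (New York:
Springer) (1980)

\bibitem{LT} Lin C-T and Tadmor E, $L^1$-stability and error estimates for
approximate Hamilton--Jacobi solutions, {\it Numer. Math.} {\bf 87} (2001)
701--735

\bibitem{St} Stettner L, Zero-sum Markov games with stopping and impulsive
strategies, {\it Appl. Math. Optim.} {\bf 9} (1982) 1--24

\bibitem{Zy} Zygmund A, {\it Trigonometric series}, 2nd edition, vol.~I
(Cambridge: Cambridge University Press) (1959)

\end{thebibliography}

\end{document}
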